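# One-dimensional phase retrieval with adaptively chosen interference measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of length $N$ is determined up to a unimodular factor by its Fourier intensity and its interferences with one suitably modulated copy. We determine how many modulations are needed to make this recovery stable. The measured moduli are perturbed by uniformly bounded noise, and the error is measured in the uniform norm of the Fourier transform. Our main result is that, with $K$ modulations chosen in dependence on the data, the optimal worst-case noise amplification is $\exp(\Theta(N/K^2))$ up to constant factors. With $K$ modulations fixed in advance it is $\exp(\Theta(N/K))$. The adaptive lower bound covers deterministic schemes with arbitrarily many rounds, and it is attained by a scheme that selects all modulations from the noisy Fourier intensity. For continuous-time signals in the unit ball of $L^2[0,1]$ and a known noise level $0<\varepsilon\le1$, the optimal adaptive error has the order $\varepsilon+K^{-1/2}$, whereas no fixed bounded set of modulations gives an error below $1/2$.

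**Key words:** phase retrieval, interference measurements, adaptive measurements, noise amplification, difference sets

**AMS Subject classifications:** 42A05, 05B10, 94A12, 94A20

## 1 Introduction

Detectors in optics and crystallography usually record only the modulus of a Fourier transform. In one dimension, this Fourier intensity is far from determining the signal. One remedy, known in optics as shearing interferometry, is to superpose the signal $x$ with a modulated copy and to record

$$
\bigl|\mathcal F[x+\mathrm e^{\mathrm i\alpha}\mathrm e^{\mathrm i\mu\cdot}x]\bigr|=\bigl|\hat x+\mathrm e^{\mathrm i\alpha}\hat x(\cdot-\mu)\bigr| .
$$

We call $\mu$ the *shear* and $\alpha$ the *rotation*. Building on [CESV13, ABFM14], Beinert [Bei16] shows that $|\hat x|$ and one suitable shear with two rotations determine every finitely supported signal up to a unimodular factor. For compactly supported continuous-time signals, he obtains uniqueness from the shears in any neighbourhood of zero.

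Less is known about noisy data. For the single shear $2\pi/N$, Bodmann and Hammen [BH17] prove an error bound for small noise on the squared moduli, with a constant that grows faster than exponentially in the signal length $N$. Bandeira, Chen, and Mixon [BCM14] use $O(\log N)$ modulations for efficient exact recovery and examine the stability numerically. Yismaw et al. [YSSA26] use coprime shifts to obtain short paths for the propagation of phases.

The basic obstruction to stability is a spectrum with separated components whose relative phase is not observed [KTO+03]. Changing the sign of one such component is a standard source of instability, see for instance [CCD16]. In this way, Iwen, Merhi, and Perlmutter [IMP19] obtain lower bounds on Lipschitz constants for locally supported measurements and band-limited masks.

The positions of the components, however, are visible in $|\hat x|$. This suggests measuring the Fourier intensity first and choosing the shears afterwards. The idea has several precedents. As recalled in [Bei16], Burge et al. [BFGR76] adapt a reference signal to the Fourier intensity. Austin, Witting, and Walmsley [AWW10] bridge spectral gaps with several selected shears, and Patel et al. [PCFG26, Section 5.3] select the number of measured off-diagonals of a rank-one matrix after inspecting its diagonal. To our knowledge, the number of adaptively chosen shears needed for stable recovery of all signals has not been determined.

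We answer this question for uniformly bounded noise on the moduli and the uniform error of $\hat x$. Let $\kappa_{\rm ad}(N,K)$ and $\kappa_{\rm fix}(N,K)$ be the smallest noise amplifications of deterministic schemes with $K$ adaptive and $K$ fixed shears. We prove that, with an absolute constant $C$ and for all $N\ge2$ and $K\ge1$,

$$
\begin{aligned}
\tfrac1{60}\exp\Bigl(\frac{N-1}{39K^2}\Bigr)&\le\kappa_{\rm ad}(N,K)\le C\exp\Bigl(\frac{CN}{K^2}\Bigr),\\
\tfrac1{60}\exp\Bigl(\frac{N-1}{17K}\Bigr)&\le\kappa_{\rm fix}(N,K)\le C\exp\Bigl(\frac{CN}{K}\Bigr).
\end{aligned}\tag{1.1}
$$

In particular, the recovery in the discrete-time theorems of [Bei16] is exponentially ill-conditioned for every choice of the shear and of the rotations. A bounded amplification requires of the order of $N$ fixed shears, but only of the order of $\sqrt N$ adaptive ones.

Section 2 treats discrete-time signals. We derive the lower bounds from Singer's difference sets. The upper bounds rest on a combinatorial lemma about short paths in cyclic groups and on a local stability estimate for one small shear. In Section 3, we determine the order of the optimal error for continuous-time signals.

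## 2 Discrete-time phase retrieval from noisy data

### 2.1 Fixed and adaptive measurement schemes

Let $N\ge2$. We identify signals supported in $\{0,\dots,N-1\}$ with vectors $x\in\mathbb C^N$ and put $\hat x(\omega)=\sum_kx[k]\mathrm e^{-\mathrm i\omega k}$. In this section, frequencies belong to $\mathbb R/2\pi\mathbb Z$, and $|\omega|$ is the distance to zero. We write $\|\cdot\|$ for the supremum norm and $C$ for absolute constants that may change from line to line. Further, let

$$
d(x,y)=\min_{|c|=1}\|\hat y-c\hat x\|
\qquad\text{and}\qquad
I_{\mu,\alpha}F=\bigl|F+\mathrm e^{\mathrm i\alpha}F(\cdot-\mu)\bigr| .
$$

**Definition 2.1.** An *adaptive scheme with $K$ shears* is a deterministic procedure of the following form. It receives a real function $b_0$ with $\|b_0-|\hat x|\|\le\varepsilon$. For $k=1,\dots,K$, it selects $\mu_k$ from the data received so far and obtains real functions $b_{k,\alpha}$ with

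$$
\|b_{k,\alpha}-I_{\mu_k,\alpha}\hat x\|\le\varepsilon\qquad(\alpha\in\mathbb R).
$$

It then returns a signal $\tilde x\in\mathbb C^N$. The scheme is *fixed* if the shears do not depend on the data. Its *noise amplification* is the least $\kappa\in[0,\infty]$ such that $d(x,\tilde x)\le\kappa\varepsilon$ for all $x\in\mathbb C^N$, all $\varepsilon>0$, and all such data. The infima of $\kappa$ over the adaptive and the fixed schemes are $\kappa_{\rm ad}(N,K)$ and $\kappa_{\rm fix}(N,K)$.

The schemes constructed in this section use only the rotations $0$ and $\pi/2$, hence $2K+1$ intensities, and do not need to know $\varepsilon$. The lower bounds hold even if $\varepsilon$ is known.

### 2.2 Lower bounds by using difference sets

Against fixed shears, two spectral peaks at an unobserved distance suffice. Against adaptive shears, we place $K+2$ peaks so that each shear can compare only one pair of them. We use Singer's theorem [Sin38]: for every prime power $q$, the group $\mathbb Z_{q^2+q+1}$ contains $q+1$ elements $g_j$ whose differences $g_j-g_{j'}$, $j\ne j'$, are non-zero and pairwise distinct.

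**Theorem 2.2.** *For all $N\ge2$ and $K\ge1$,*

$$
\kappa_{\rm ad}(N,K)\ge\tfrac1{60}\exp\Bigl(\frac{N-1}{39K^2}\Bigr)
\qquad\text{and}\qquad
\kappa_{\rm fix}(N,K)\ge\tfrac1{60}\exp\Bigl(\frac{N-1}{17K}\Bigr).
$$

*Proof.* Consider a scheme with amplification $\kappa$. In the adaptive case, let $q$ be the power of two in $(K,2K]$, and put $Q=q^2+q+1\le7K^2$. In the fixed case, put $Q=2K+1\le3K$. Define

$$
\theta=\frac{\pi}{2Q},\qquad r=\lceil2\mathrm eQ\rceil,\qquad \ell=\Bigl\lfloor\frac{N-1}{2\mathrm eQ}\Bigr\rfloor .
$$

Both assertions follow from $\kappa\ge\mathrm e^\ell/20$. The data of the constant function $1/2$ are admissible with $\varepsilon=1$ for both $\hat x\equiv0$ and $\hat x\equiv1$. Hence $\kappa\ge1/2$, and we may assume $\ell\ge2$.

The function

$$
P(\omega)=\Bigl(\frac1r\sum_{k=0}^{r-1}\mathrm e^{-\mathrm ik\omega}\Bigr)^{\ell}
$$

is a polynomial in $\mathrm e^{-\mathrm i\omega}$ of degree $\ell(r-1)\le N-1$ with $P(0)=\|P\|=1$. The term in parentheses has modulus at most $\pi/(r|\omega|)\le\theta/(\mathrm e|\omega|)$, so

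$$
|P(\omega)|\le\mathrm e^{-\ell}\theta^2/|\omega|^2\qquad(|\omega|\ge\theta).\tag{2.1}
$$

For centres $\omega_j$ with mutual distances at least $2\theta$ and signs $\sigma_j=\pm1$, let

$$
\hat x_\sigma=\sum_j\sigma_jP(\cdot-\omega_j),\qquad
F_\sigma=\sum_j\sigma_jP(\cdot-\omega_j)\,\mathbf 1_{U_j},
$$

where the arcs $U_j=\{\omega:|\omega-\omega_j|<\theta\}$ are disjoint. By (2.1),

$$
\|\hat x_\sigma-F_\sigma\|\le2\mathrm e^{-\ell}\sum_{k\ge0}(2k+1)^{-2}\le3\mathrm e^{-\ell}.
$$

The exact data of $F_\sigma$ are therefore admissible for $x_\sigma$ with $\varepsilon=6\mathrm e^{-\ell}$.

We run the scheme on the data of $F_+$, where all signs are positive. Join two indices $j\ne j'$ by an edge if $|\mu_k-(\omega_j-\omega_{j'})|<2\theta$ for one of the selected shears. The centres can be chosen so that this graph is disconnected.

- In the adaptive case, take $K+2$ elements of Singer's set and put $\omega_j=2\pi g_j/Q=4\theta g_j$. The differences $\omega_j-\omega_{j'}$ have mutual distances at least $4\theta$, so each shear creates at most one edge. Whatever shears are selected, the graph has $K+2$ vertices and at most $K$ edges.
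- In the fixed case, some $t$ has distance at least $\pi/Q=2\theta$ from all of the points $0,\pm\mu_1,\dots,\pm\mu_K$. The two centres $0$ and $t$ are not joined.

Choose $\sigma$ constant on each component but not constant altogether. If $\omega\in U_j$ and $\omega-\mu_k\in U_{j'}$, then $\sigma_j=\sigma_{j'}$. At all other frequencies, one of the two interfering terms vanishes. Thus $|F_\sigma|=|F_+|$ and $I_{\mu_k,\alpha}F_\sigma=I_{\mu_k,\alpha}F_+$ for all $k$ and $\alpha$. The same run is admissible for $x_+$ and $x_\sigma$, which gives $d(x_+,x_\sigma)\le12\kappa\mathrm e^{-\ell}$.

On the other hand, evaluation at two centres with opposite signs yields

$$
d(x_+,x_\sigma)\ge\min_{|c|=1}\max\{|1-c|,|1+c|\}-6\mathrm e^{-\ell}\ge\sqrt2-6\mathrm e^{-2}>\tfrac35 .
$$

Hence $\kappa\ge\mathrm e^\ell/20$. ∎

**Remark 2.3.** The gain from adaptivity depends on the noise being added to the moduli. Suppose instead that the squared moduli are known up to $\varepsilon$, and that an adaptive scheme guarantees $d(x,\tilde x)\le\kappa\varepsilon$ whenever $1/2\le\|\hat x\|\le2$. Take $Q=2K+1$ above and assume $\ell\ge2$. Run the scheme on the exact data of $\hat x=P$, choose $t$ for the resulting shears, and put $\hat y=P+4\mathrm e^{-\ell}P(\cdot-t)$. By (2.1), the squared data of $x$ and $y$ differ by at most $96\mathrm e^{-2\ell}$, while $d(x,y)\ge2\mathrm e^{-\ell}$. Hence $\kappa\ge\mathrm e^\ell/96$, which is exponential in $N/K$. ∎

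### 2.3 Schemes attaining the lower bounds

An interference measurement compares two phases with an accuracy governed by the smaller of the two moduli. The following lemma is a quantitative form of the polarization argument in [ABFM14, Bei16].

**Lemma 2.4.** *Let $u_1,u_2,v_1,v_2\in\mathbb C$ and $|c_1|=|c_2|=1$. Assume that $|v_k-c_ku_k|\le\eta$ for $k=1,2$, and that $\bigl||u_1+\zeta u_2|-|v_1+\zeta v_2|\bigr|\le\eta$ for $\zeta\in\{1,\mathrm i\}$. Then*

$$
\min\{|u_1|,|u_2|\}\,|c_1-c_2|\le9\eta
\qquad\text{and}\qquad
|u_1v_2-u_2v_1|\le11\eta\max\{|u_1|,|u_2|\}.
$$

*Proof.* Let $u=\max\{|u_1|,|u_2|\}$. The numbers $|u_1+\zeta u_2|$ and $|c_1u_1+\zeta c_2u_2|$ differ by at most $3\eta$, and their sum is at most $4u$. The difference of their squares is $2\operatorname{Re}[\zeta\bar u_1u_2(1-\bar c_1c_2)]$. Using both values of $\zeta$, we obtain $|u_1u_2||c_1-c_2|\le6\sqrt2\,\eta u\le9\eta u$. This gives the first estimate. The second follows from $|u_1v_2-u_2v_1|\le|u_1u_2||c_1-c_2|+2\eta u$. ∎

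#### 2.3.1 Selecting the shears from the Fourier intensity

In view of Lemma 2.4, we want to connect a frequency to a common reference without passing through smaller moduli. The next lemma achieves this in three steps and is the source of the square root.

**Lemma 2.5.** *For every function $\lambda\colon\mathbb Z_n\to\mathbb R$, there are $o\in\mathbb Z_n$ and $S'\subset\mathbb Z_n$ with $|S'|\le9\lceil\sqrt n\rceil$ such that each $a\in\mathbb Z_n$ admits a sequence $a=a_0,a_1,a_2,a_3=o$ with*

$$
a_{p-1}-a_p\in S'\qquad\text{and}\qquad\lambda(a_p)\ge\lambda(a)\qquad(p=1,2,3).
$$

*Proof.* List the group as $v_1,\dots,v_n$ so that $\lambda(v_j)$ is non-increasing. Put $o=v_1$, $A_j=\{v_1,\dots,v_j\}$, and $k=\lceil\sqrt n\rceil$. Draw $s_1,\dots,s_k,t_1,\dots,t_k$ independently and uniformly from $\mathbb Z_n$.

For fixed $j>k$, let

$$
R_p=A_j\cap\bigl(A_k+\{s_1,\dots,s_p\}\bigr),\qquad R_0=\emptyset .
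$$

We call $v_j$ *served* if $v_j-t_p\in R_k$ for some $p$. Since $k/n\ge1/k$,

$$
\mathbb P(v_j\text{ is not served})=\mathbb E\,(1-|R_k|/n)^k\le\mathbb E\,\mathrm e^{-|R_k|/k}.
$$

Condition on $s_1,\dots,s_p$ and suppose that $|R_p|\le j/2$. The increment $|R_{p+1}|-|R_p|$ lies in $[0,k]$ and has mean $(j-|R_p|)k/n\ge jk/(2n)$. Because $\mathrm e^{-t}\le1-t/2$ on $[0,1]$, the variables $Z_p=\mathrm e^{-|R_p|/k}\mathbf 1_{\{|R_p|\le j/2\}}$ satisfy

$$
\mathbb EZ_{p+1}\le\Bigl(1-\frac j{4n}\Bigr)\mathbb EZ_p .
$$

Hence $\mathbb EZ_k\le\mathrm e^{-j/(4k)}$, and $v_j$ is not served with probability at most $\mathrm e^{-j/(4k)}+\mathrm e^{-j/(2k)}$. Summing over $j$, we find an outcome with at most $6k$ unserved elements.

Let $S'$ consist of all $s_p$ and $t_p$, the set $A_k-o$, and the differences $v_j-o$ of the unserved elements. Then $|S'|\le9k$ and $0\in S'$. A served element $v_j$ steps into $R_k\subset A_j$, from there into $A_k\subset A_j$, and then to $o$. Every other element steps directly to $o$ and stays there. ∎

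We apply Lemma 2.5 to groups of neighbouring frequencies. Within a group, we use a random set with small Fourier bias, as in [AR94, BCM14].

**Lemma 2.6.** *For each $L\ge2$, there is a set $E_L\subset\mathbb Z$ with $|E_L|\le C\log L$ that meets $U-V$ for all $U,V\subset\{0,\dots,L-1\}$ with $|U|,|V|\ge L/16$.*

*Proof.* Draw $e_1,\dots,e_r$ independently and uniformly from $\{0,\dots,L-1\}$. By Hoeffding's inequality for the real and imaginary parts, we have

$$
\Bigl|\frac1r\sum_{p=1}^r\mathrm e^{2\pi\mathrm ike_p/L}\Bigr|\le\frac1{32}\qquad(k=1,\dots,L-1)
$$

with probability at least $1-4L\mathrm e^{-r/8192}$. This is positive for some $r\le C\log L$. For such an outcome, Parseval's identity in $\mathbb Z_L$ and the Cauchy–Schwarz inequality give

$$
\frac1r\sum_{p=1}^r\bigl|U\cap(V+e_p\bmod L)\bigr|\ge\frac{|U||V|}L-\frac{\sqrt{|U||V|}}{32}>0 .
$$

We can thus take $E_L=\{e_p,\,e_p-L:1\le p\le r\}$. ∎

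In the next two lemmas, $L$ is a positive multiple of $16$ and $m=nL$. We divide $\mathbb Z_m$ into the $n$ *cells* $\{aL,\dots,aL+L-1\}$, $a\in\mathbb Z_n$, and regard $E_L$ as a subset of $\mathbb Z_m$.

**Lemma 2.7.** *For all weights $h_j\ge0$, $j\in\mathbb Z_m$, there is a set $S\subset L\mathbb Z_m\cup E_L$ with $|S|\le9\lceil\sqrt n\rceil+|E_L|$ and the following property. Let $B\subset\mathbb Z_m$ with $|B|\le L/16$, and let $c_j$, $j\notin B$, be unimodular numbers with*

$$
\min\{h_j,h_{j'}\}\,|c_j-c_{j'}|\le\eta\qquad(j,j'\notin B,\ j-j'\in S).\tag{2.2}
$$

*Then there is a unimodular $c$ such that each cell contains at least $L/8$ indices $j\notin B$ with $h_j|c_j-c|\le3L\eta$.*

*Proof.* Split the $a$th cell into a set $D_a$ of $L/4$ indices with the smallest weights and the remaining set $H_a$. Apply Lemma 2.5 to $\lambda(a)=\min_{j\in H_a}h_j$, and put $S=LS'\cup E_L$. Given $B$, consider the graph on $\mathbb Z_m\setminus B$ whose edges are the pairs in (2.2).

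The set $H_a\setminus B$ has at least $11L/16$ elements. If all components of its induced subgraph had fewer than $L/16$ elements, some union of them would have between $L/16$ and $L/8$ elements and no edge to the rest. This contradicts Lemma 2.6. Thus some component $G_a$ has at least $L/16$ elements. By the same lemma, fewer than $L/16$ elements of $H_a\setminus B$ lie outside $G_a$, so $|G_a|>L/2$. Likewise, fewer than $L/16$ elements of $D_a\setminus B$ have no neighbour in $G_a$, and hence at least $L/8$ of them have one.

If $a\ne a'$ and $a-a'\in S'$, then $G_a$ and $G_{a'}+L(a-a')$ each fill more than half of the $a$th cell. They intersect, so an edge joins $G_a$ and $G_{a'}$.

Fix $j_0\in G_o$ and put $c=c_{j_0}$. Let $j\in D_a\setminus B$ have a neighbour in $G_a$, and let $a_0,\dots,a_3$ be the sequence from Lemma 2.5. The set $\{j\}\cup G_{a_0}\cup\dots\cup G_{a_3}$ is connected, contains $j_0$, and has at most $3L+1$ elements. All its weights are at least $h_j$, since $\lambda(a_p)\ge\lambda(a)\ge h_j$. Summing (2.2) along a simple path from $j$ to $j_0$ proves the claim. ∎

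Lemma 2.7 controls only an eighth of the frequencies. The others are recovered by an interpolation estimate of Logvinenko–Sereda type, cf. [Kov01].

**Lemma 2.8.** *Let $m=nL\ge300N$, and let $G\subset\mathbb Z_m$ contain at least $L/8$ indices of each cell. Then every $x\in\mathbb C^N$ satisfies*

$$
\|\hat x\|\le2\mathrm e^{2L}\max_{j\in G}|\hat x(2\pi j/m)| .
$$

*Proof.* On $[2\pi a/n,2\pi(a+1)/n]$, interpolate $\hat x$ by an algebraic polynomial in $\omega$ at $r=L/8$ of the given points. By Bernstein's inequality $\|\hat x^{(r)}\|\le N^r\|\hat x\|$, the interpolation error is at most

$$
\frac{(2\pi N/n)^r}{r!}\|\hat x\|\le\Bigl(\frac{16\pi\mathrm eN}{m}\Bigr)^r\|\hat x\|\le\tfrac12\|\hat x\| .
$$

In units of $2\pi/m$, the nodes are distinct integers in an interval of length $L$. The Lebesgue constant is therefore at most

$$
\sum_{p=1}^r\frac{L^{r-1}}{(p-1)!\,(r-p)!}=\frac{(2L)^{r-1}}{(r-1)!}\le\mathrm e^{2L}.
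$$

Taking the maximum over all cells and absorbing the interpolation error completes the proof. ∎

#### 2.3.2 Local reconstruction from one small shear

If $K$ is small, we cannot afford the set $E_L$ for a grid as fine as Lemma 2.8 requires. We then replace the grid points by arcs, and show that a single shear determines the signal stably on most of these arcs.

For $m\ge32$ and $j\in\mathbb Z_m$, put $s=2\pi/m$, $z_j=\mathrm e^{-\mathrm ijs}$, and

$$
J_j=\{z_j\mathrm e^{-\mathrm it}:0\le t\le s\},\qquad\Delta_j=\{z\in\mathbb C:|z-z_j|\le2s\}.
$$

For a non-zero polynomial $P(z)=\gamma\prod_\zeta(z-\zeta)$, where zeros are repeated according to multiplicity, define

$$
\rho_{j,\zeta}=\max\{4s,|z_j-\zeta|\},\qquad[P]_j=|\gamma|\prod_\zeta\rho_{j,\zeta},\qquad\nu_j(P)=\sum_\zeta\frac{4s}{\rho_{j,\zeta}} .
$$

Note that $\nu_j(P)\le\deg P$. We also set $[0]_j=\nu_j(0)=0$. The following is a variant of Cartan's minimum modulus estimate.

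**Lemma 2.9.** *For a non-zero polynomial $P$ and $\nu=\nu_j(P)$, we have*

1. *$|P|\le\mathrm e^{\nu}[P]_j$ on $\Delta_j$;*
2. *$|P|\ge\mathrm e^{-96\nu}[P]_j$ on at least two thirds of $J_j$;*
3. *$|P|\ge\mathrm e^{-96\nu}[P]_j$ on some circle $|z-z_j|=r$ with $s\le r\le2s$.*

*Moreover, $\sum_j\nu_j(P)\le96\deg P\,\log m$.*

*Proof.* Let $z\in\Delta_j$ and $\rho=\rho_{j,\zeta}$. Then $|z-\zeta|\le\rho+2s\le\rho\,\mathrm e^{4s/\rho}$, which gives (1). If $|z_j-\zeta|>4s$, we also have $|z-\zeta|\ge\rho-2s\ge\rho\,\mathrm e^{-4s/\rho}$. Each of the remaining zeros has $\rho=4s$ and contributes $1$ to $\nu$. If there are $k$ of them, it suffices for (2) and (3) to bound the sum of their terms $\log^+(4s/|z-\zeta|)$ by $96k$.

Let $z_j\mathrm e^{-\mathrm it_\zeta}$ be a point of $J_j$ nearest to $\zeta$. Then $|z_j\mathrm e^{-\mathrm it}-\zeta|\ge|t-t_\zeta|/4$ for $t\in[0,s]$. Since $\int_{\mathbb R}\log^+(a/|t|)\,\mathrm dt=2a$, each term has mean at most $32$ over $J_j$, and Markov's inequality gives (2). On the circle of radius $r$, we have $|z-\zeta|\ge\bigl|r-|z_j-\zeta|\bigr|$. The resulting bound for each term has mean at most $8$ over $r\in[s,2s]$, which gives (3).

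Finally, let $z_{j_0}$ be a grid point nearest to $\zeta$. If $j$ has cyclic distance $p\ge1$ from $j_0$, then $|z_j-\zeta|\ge|z_j-z_{j_0}|/2\ge ps/\pi$. Hence $\sum_j4s/\rho_{j,\zeta}\le1+8\pi(1+\log m)\le96\log m$. ∎

We call $x,y\in\mathbb C^N$ *$\delta$-close for a set $M$ of shears* if

$$
\bigl\||\hat x|-|\hat y|\bigr\|\le\delta
\qquad\text{and}\qquad
\|I_{\mu,\alpha}\hat x-I_{\mu,\alpha}\hat y\|\le\delta\quad(\mu\in M,\ \alpha\in\{0,\pi/2\}).
$$

Let $X$ and $Y$ be the polynomials with $\hat x(\omega)=X(\mathrm e^{-\mathrm i\omega})$ and $\hat y(\omega)=Y(\mathrm e^{-\mathrm i\omega})$.

**Lemma 2.10.** *Let $T\ge\log(Nm)$ and $\mu=\mathrm e^{-200T}$. Let $x$ and $y$ be $\delta$-close for $\{\mu\}$, and put*

$$
W(z)=X(z)Y(\mathrm e^{\mathrm i\mu}z)-X(\mathrm e^{\mathrm i\mu}z)Y(z).
$$

*If $\nu_j(X)+\nu_j(W)\le T$, then there is a unimodular $c_j$ with $|Y-c_jX|\le\mathrm e^{500T}\delta$ on $J_j$.*

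*Proof.* The case $X=0$ is trivial. Otherwise, put $A=[X]_j>0$, and note that $T>4$ and $N/s\le\mathrm e^T$. For $z\in J_j$, both $z$ and $\mathrm e^{\mathrm i\mu}z$ lie in $\Delta_j$. Lemma 2.4 and Lemma 2.9(1) thus give $|W|\le11\delta\mathrm e^TA$ on $J_j$. Applying Lemma 2.9(2) and (1) to $W$, unless $W=0$, we obtain

$$
|W|\le11\delta\,\mathrm e^{98T}A\qquad\text{on }\Delta_j.\tag{2.3}
$$

By Lemma 2.9, there is a circle $\Gamma$ around $z_j$ with radius $r\in[s,2s]$ on which $\mathrm e^{-96T}A\le|X|\le\mathrm e^TA$. Let $\gamma$ be the value of $Y/X$ at one point of $\Gamma$, and put

$$
Z=Y-\gamma X,\qquad\Lambda=\max_\Gamma|Z| .
$$

For $z\in\Gamma$, the increment $w=(\mathrm e^{\mathrm i\mu}-1)z$ satisfies $\mu/4\le|w|\le2\mu$. For a polynomial $P$ of degree less than $N$, Bernstein's inequality gives $\max_\Gamma|P^{(k)}|\le(N/r)^k\max_\Gamma|P|$. As $N|w|/r\le\mathrm e^T|w|\le1$, Taylor's formula yields

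$$
|P(z+w)-P(z)-wP'(z)|\le\mathrm e^{2T}|w|^2\max_\Gamma|P| .
$$

We insert this for $P=X$ and $P=Z$ into the identity $W(z)=X(z)Z(z+w)-X(z+w)Z(z)$. Together with (2.3), it follows that

$$
|XZ'-X'Z|\le\bigl(44\,\mathrm e^{98T}\delta/\mu+4\mu\,\mathrm e^{3T}\Lambda\bigr)A\qquad\text{on }\Gamma .
$$

The function $Z/X$ vanishes at a point of $\Gamma$, from which every other point is reached along an arc of length at most $\pi r\le2$. Integrating $(Z/X)'$ and multiplying by $|X|$, we find

$$
\Lambda\le2\mathrm e^{193T}\bigl(44\,\mathrm e^{98T}\delta/\mu+4\mu\,\mathrm e^{3T}\Lambda\bigr)=88\,\mathrm e^{491T}\delta+8\mathrm e^{-4T}\Lambda .
$$

Hence $\Lambda\le176\,\mathrm e^{491T}\delta$. By the maximum principle, $|Z|\le\Lambda$ on $J_j$.

Write $\gamma=|\gamma|c_j$ with $|c_j|=1$. On $J_j$, we have $|\gamma-c_j||X|=\bigl||\gamma X|-|X|\bigr|\le\Lambda+\delta$, and thus $|Y-c_jX|\le2\Lambda+\delta\le\mathrm e^{500T}\delta$. ∎

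#### 2.3.3 Recovery of the complete signal

We now combine the selection of shears with the local estimates.

**Proposition 2.11.** *There is an absolute constant $C_0\ge1$ with the following property. Let $1\le n\le N$. For each bounded real function $b_0$, there is a set $M$ of at most $C_0\sqrt n$ shears such that*

$$
d(x,y)\le\mathrm e^{C_0N/n}\delta
$$

*whenever $x,y\in\mathbb C^N$ are $\delta$-close for $M$ and $\|b_0-|\hat x|\|\le\delta$. All these sets $M$ lie in one set of at most $C_0n$ shears, which depends only on $N$ and $n$.*

*Proof.* In both of the following cases, we choose $L\le2^{16}n^2$ and put $m=nL$ and $s=2\pi/m$. The set $M$ consists of $sS$, with $S$ from Lemma 2.7, and at most one further shear that is independent of $b_0$. This gives both bounds on the number of shears.

*Case 1: $n^3>N$.* Let $L=16\lceil20N/n\rceil\le336N/n$ and $h_j=|b_0(js)|$. Choose unimodular $c_j$ with $|\hat y(js)-c_j\hat x(js)|\le\delta$. Since $h_j$ and $|\hat x(js)|$ differ by at most $\delta$, Lemma 2.4 gives (2.2) with $B=\emptyset$ and $\eta=11\delta$. At the indices provided by Lemma 2.7,

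$$
|\hat y(js)-c\hat x(js)|\le\delta+(h_j+\delta)|c_j-c|\le34L\delta .
$$

Lemma 2.8, applied to $y-cx$, shows that $d(x,y)\le68L\mathrm e^{2L}\delta\le\mathrm e^{CN/n}\delta$.

*Case 2: $n^3\le N$.* Let

$$
L=2^{16}n^2,\qquad T=N/n+\log(Nm),\qquad h_j=\sup_{0\le t\le s}|b_0(js+t)| ,
$$

and add the shear $\mu=\mathrm e^{-200T}$ to $sS$. Since $N/n\ge N^{2/3}\ge n^2$, both $L$ and $T$ are at most $CN/n$.

With $W$ as in Lemma 2.10, let $B=\{j:\nu_j(X)+\nu_j(W)>T\}$. The degrees of $X$ and $W$ sum to at most $3N$, so Lemma 2.9 gives

$$
|B|\le\frac{288N\log m}T\le288n\log(2^{16}n^3)\le3456n^2\le\frac L{16}.
$$

The set $B$ depends on $x$ and $y$, which Lemma 2.7 permits. For $j\notin B$, let $c_j$ be given by Lemma 2.10.

The number $g_j=\max_{J_j}|X|$ differs from $h_j$ by at most $\delta$. For $j\notin B$, Lemma 2.9(1) and (2) show that $|\hat x(js+t)|\ge\mathrm e^{-97T}g_j$ for at least two thirds of all $t\in[0,s]$. Any two indices $j,j'\notin B$ share such a $t$. If $j-j'\in S$, Lemma 2.4 at the frequencies $js+t$ and $j's+t$ yields

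$$
\min\{g_j,g_{j'}\}\,|c_j-c_{j'}|\le9\mathrm e^{597T}\delta .
$$

Hence (2.2) holds with $\eta=\mathrm e^{600T}\delta$. For each index $j$ provided by Lemma 2.7, we obtain

$$
|Y-cX|\le\mathrm e^{500T}\delta+(h_j+\delta)|c_j-c|\le4L\eta\qquad\text{on the whole arc }J_j .
$$

Subdivide each arc into $p=\lceil300N/m\rceil$ equal parts. On the refined grid, Lemma 2.8 applies with the cell size $pL\le L+300N/n$. It gives $d(x,y)\le8L\mathrm e^{2pL}\eta\le\mathrm e^{CN/n}\delta$. ∎

**Theorem 2.12.** *There is an absolute constant $C$ such that, for all $N\ge2$ and $K\ge1$,*

$$
\kappa_{\rm ad}(N,K)\le C\mathrm e^{CN/K^2}
\qquad\text{and}\qquad
\kappa_{\rm fix}(N,K)\le C\mathrm e^{CN/K}.
$$

*The first bound is achieved by a scheme whose shears depend only on $N$, $K$, and the noisy Fourier intensity $b_0$.*

*Proof.* Once the shears are selected, the scheme returns a signal $\tilde x$ that minimizes the largest uniform deviation of its intensities from $b_0$ and from the data for $\alpha\in\{0,\pi/2\}$. This deviation is continuous and coercive on $\mathbb C^N$, so a minimizer exists. The true signal has deviation at most $\varepsilon$. Hence $x$ and $\tilde x$ are $2\varepsilon$-close for the selected shears.

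Let first $K\ge C_0$. For the adaptive scheme, use the set $M$ of Proposition 2.11 with $n=\min\{N,\lfloor(K/C_0)^2\rfloor\}$. For the fixed scheme, use the common superset with $n=\min\{N,\lfloor K/C_0\rfloor\}$. At most $K$ shears are needed, and $N/n$ is bounded by $1+2C_0^2N/K^2$ and $1+2C_0N/K$, respectively. This proves the assertions for $K\ge C_0$.

For $K<C_0$, it suffices to find one fixed shear with amplification $\mathrm e^{CN}$. Apply Lemma 2.10 with $y=\tilde x$, $\delta=2\varepsilon$, $m=32$, $T=3N$, and $j=0$. Its hypothesis holds because $\nu_0$ is bounded by the degree. Thus $Z=Y-c_0X$ satisfies $|Z|\le\mathrm e^{1500N}\delta$ on $J_0$, and Lemma 2.9(2) gives $[Z]_0\le\mathrm e^{1596N}\delta$. For $|z|=1$, we have $|z-\zeta|\le2+\rho_{0,\zeta}\le4\rho_{0,\zeta}$, since $\rho_{0,\zeta}\ge\pi/4$. Therefore $d(x,\tilde x)\le4^N[Z]_0\le\mathrm e^{1600N}\delta$. ∎

Theorems 2.2 and 2.12 together give (1.1) and the following thresholds.

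**Corollary 2.13.** *Let $K=K(N)$ and $N\to\infty$. Then $\kappa_{\rm ad}(N,K)$ is bounded if and only if $K=\Omega(\sqrt N)$, and it is bounded by a power of $N$ if and only if $K=\Omega(\sqrt{N/\log N})$. For $\kappa_{\rm fix}(N,K)$, the corresponding conditions are $K=\Omega(N)$ and $K=\Omega(N/\log N)$.*

**Remark 2.14.** Since $\|x\|_2\le\|\hat x\|\le\sqrt N\|x\|_2$, the upper bounds also hold for the Euclidean error, and the lower bounds lose at most the factor $\sqrt N$. For large $N$, all thresholds in Corollary 2.13 fall under Case 1 of Proposition 2.11. There, at most $336N$ equispaced samples of each intensity are used, and the exponentially small shear is not needed. We have not optimized the constants, and we make no claim about the cost of the final minimization. ∎

## 3 Continuous-time phase retrieval from noisy data

We now consider functions $f$ supported in $[0,1]$ with $\|f\|_{L^2}\le1$, and put $\hat f(\omega)=\int f(t)\mathrm e^{-\mathrm i\omega t}\,\mathrm dt$. The distance $d$ and the schemes are defined as in Section 2.1, with frequencies and shears in $\mathbb R$. The noise level $\varepsilon$ is now known to the scheme. Let $\mathcal E(K,\varepsilon)$ be the infimum, over all adaptive schemes with $K$ shears, of the worst-case error $d(f,\tilde f)$ on this class.

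**Theorem 3.1.** *For $K\ge1$ and $0<\varepsilon\le1$,*

$$
\max\Bigl\{\frac\varepsilon2,\frac1{\sqrt{2K+4}}\Bigr\}\le\mathcal E(K,\varepsilon)\le120\,\varepsilon+\frac{15}{\sqrt K}.
$$

*In contrast, every reconstruction from the noisy data for all shears in a fixed bounded set $M\subset\mathbb R$ has worst-case error at least $1/2$.*

*Proof.* The data of $\frac\varepsilon2\mathbf 1_{[0,1]}$ are admissible for both $0$ and $\varepsilon\mathbf 1_{[0,1]}$, which gives the lower bound $\varepsilon/2$.

Next, let $m=K+2$, $0<a<m^{-1/2}$, and $\omega_j=4\theta\,2^j$ for $j=1,\dots,m$. Consider

$$
f_\sigma(t)=a\sum_{j=1}^m\sigma_j\mathrm e^{\mathrm i\omega_jt}\,\mathbf 1_{[0,1]}(t).
$$

The function $P=\mathcal F[\mathbf 1_{[0,1]}]$ satisfies $P(0)=1$ and $|P(\omega)|\le2/|\omega|$. Define $F_\sigma$ from $aP$ as in the proof of Theorem 2.2. As $\theta\to\infty$, we have $\|f_\sigma\|_{L^2}\to a\sqrt m<1$ and $\|\hat f_\sigma-F_\sigma\|\to0$. For large $\theta$, the data of $F_\sigma$ are thus admissible for $f_\sigma$.

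The differences $2^j-2^{j'}$, $j\ne j'$, are pairwise distinct, so each shear again joins at most one pair of centres. The argument of Theorem 2.2 produces two signals with a common admissible run and distance at least $\sqrt2a-o(1)$. Letting $\theta\to\infty$ and then $a\to m^{-1/2}$, we obtain the lower bound $(2m)^{-1/2}$. For a fixed bounded set $M$, take $m=2$. No shear in $M$ joins the two centres when $\theta$ is large, and the lower bound is $1/2$.

For the upper bound, put $\tau=\sqrt{2/K}$ and $A=\{j\in\mathbb Z:b_0(\pi j)>\varepsilon+\tau\}$. Since $\sum_j|\hat f(\pi j)|^2=2\|f\|_{L^2}^2\le2$, we have $|A|\le K$. Let $o$ maximize $b_0(\pi j)$ on $A$, with $o=0$ if $A$ is empty. Select the shears $\pi(j-o)$, $j\in A$, and return any signal $g$ of the class for which the data are admissible.

Choose unimodular $c_j$ with $|\hat g(\pi j)-c_j\hat f(\pi j)|\le2\varepsilon$. For $j\in A$, we have $|\hat f(\pi j)|\le|\hat f(\pi o)|+2\varepsilon$, so Lemma 2.4 gives $|\hat f(\pi j)||c_j-c_o|\le22\varepsilon$. For $j\notin A$, both $|\hat f(\pi j)|$ and $|\hat g(\pi j)|$ are at most $2\varepsilon+\tau$. Hence

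$$
H(\omega)=\mathrm e^{\mathrm i\omega/2}\bigl(\hat g(\omega)-c_o\hat f(\omega)\bigr)
$$

is bounded by $24\varepsilon+2\tau$ on $\pi\mathbb Z$. This function is bounded on $\mathbb R$ and has exponential type at most $1/2$, so Bernstein's inequality gives $\|H'\|\le\|H\|/2$. Every real number lies within $\pi/2$ of $\pi\mathbb Z$, and therefore

$$
\|H\|\le24\varepsilon+2\tau+\tfrac\pi4\|H\| .
$$

It follows that $d(f,g)\le5(24\varepsilon+2\tau)\le120\varepsilon+15/\sqrt K$. ∎

**Remark 3.2.** By [Bei16], exact data for the shears in any bounded neighbourhood of zero determine $f$ up to a unimodular factor. Theorem 3.1 shows that the optimal worst-case error for these measurements jumps from $0$ to at least $1/2$ as soon as $\varepsilon>0$. With adaptive shears, an error of order $\varepsilon$ is possible, and the number of shears needed for it has the exact order $\varepsilon^{-2}$ as $\varepsilon\to0$. ∎
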